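# Gaussian process regression without localization for squared exponential fields on planar polygons

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Gaussian process regression for a sensor network that has no position information. The field is a planar stationary Gaussian process with a known isotropic spectral density that integrates $\exp(|\xi|^\beta)$ for some $\beta>1$. This covers the squared exponential kernel and bandlimited densities. Sensors are scattered independently over a polygonal region with a log-polynomial density, such as a uniform or truncated Gaussian one. Each returns one scalar reading with Gaussian noise of known variance. We prove that, almost surely, the distribution of the readings determines the field on the whole plane, the region, and the sensor density, up to one rigid motion. For a known deployment without symmetry, the Bayesian predictive mean computed from the readings alone is therefore consistent. Unbiased position reports remove the rigid motion even when their error law is unknown. For the squared exponential kernel, we also show that no predictor using only noisy readings converges at a polynomial rate.**

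## I. Introduction

A sensor network maps a field by attaching a position to each reading, and accurate positions are often expensive. Jadaliha, Xu, Choi, Johnson and Li [1] treated the positions as latent variables in Gaussian process regression. They derived the posterior predictive mean and variance, approximated them by Monte Carlo and Laplace methods, and tested them on planar fields with the squared exponential kernel. Their Laplace error bounds rely on repeated position reports that average out the localization noise. This leaves open how much localization the exact predictor needs.

Most related work assumes informative position reports. Kriging has been adjusted for location errors in [2], [3]. Convergence rates are available when the error law is known [4] or its variance shrinks [5]. For a scalar covariate with independent errors, identification is possible without knowing the error law [6].

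Work without position reports has used other information in their place. Kumar [7] observed that unordered readings cannot distinguish the shifts of a periodic bandlimited signal, and obtained consistency from the order of the sensors. Other substitutes are a designed distribution on a finite grid [8], motion along a known path [9], local sensing between robots [10], and monotonicity of the regression function [11]. An unknown deformation of a rough planar field can be recovered from readings on a dense grid [12].

Without such information, unlimited data reveal only the *histogram* of the field, that is, the distribution of its values. A histogram is a function of one variable, and every measure-preserving rearrangement of the region leaves it unchanged. It would thus seem unable to determine a function of two variables.

The contributions are as follows. They concern planar fields with the spectral densities of Assumption 1, observed on polygonal regions with log-polynomial sensor densities.

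- The histogram almost surely determines the field, the region, and the density up to a rigid motion. An arbitrarily short piece of it, around the value at one corner, already determines the field (Theorem 7).
- For a known deployment without symmetry, the exact predictor of [1] is consistent with no position reports. It is then also consistent uniformly over all correctly modeled localization errors (Theorem 9).
- Unbiased reports with an unknown, position-dependent error law fix the rigid motion (Corollary 10).
- For the squared exponential kernel, convergence from noisy readings alone is slower than every power of the number of sensors (Theorem 11).

We know of no earlier identification result of this kind for these kernels.

The proof extracts an analytic function from a kink of the histogram and continues it to complex levels. Its branch points reveal the field along an edge, and its expansions at those points reveal all derivatives across the edge. The singularities of histograms go back to van Hove [13]. The integrals involved are the Gelfand–Leray periods of singularity theory [14], and we transport them under a Palais–Smale type condition, as in [16]. The closest precedent in method is the work of Gieseker, Knörrer and Trubowitz [15], who used analytic continuation of the density of states to recover Fermi curves of generic discrete periodic operators. Their setting is algebraic and has finitely many parameters, whereas ours is transcendental and nonparametric.

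Section II reviews the model and the tools, and Section III states the problem. Section IV continues the histogram, and Section V proves identification. Sections VI and VII treat the predictive statistics and their error.

We write $f_*\rho$ for the image of the measure $\rho(x)dx$ under $f$. Rigid motions include reflections. The gradient $\nabla f$ of a holomorphic function is the vector of its complex partial derivatives, and $\log^+=\max(\log,0)$. Positive constants $C$ and $c_0$ may change from line to line.

## II. Preliminaries

### A. The Gaussian process

*Assumption 1:* The field $f$ is a zero-mean Gaussian process on $\mathbb R^2$ with covariance
$$\mathcal K(x,x')=\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi .$$
The density $S\ge0$ is radial, has positive integral, and satisfies $\int e^{|\xi|^\beta}S(\xi)d\xi<\infty$ for some $\beta>1$.

The main example is the kernel used in [1],
$$\mathcal K(x,x')=\sigma^2\exp\left(-\frac{|x-x'|^2}{2\sigma_x^2}\right).\tag{1}$$
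Its anisotropic version reduces to (1) by rescaling the axes. Every compactly supported radial density also qualifies.

Since $S$ has all exponential moments, the Taylor series of $f$ converges almost surely on $\mathbb C^2$. We regard $f$ as an entire function with $f(\bar z)=\overline{f(z)}$.

### B. Three standard results

**(F1) Bulinskaya's lemma** [17, Prop. 6.11]. Let $Y$ be a random $C^1$ map from an open subset of $\mathbb R^m$ to $\mathbb R^{m'}$, with $m'>m$. If the densities of $Y(t)$ are bounded locally uniformly in $t$, then $Y$ almost surely has no zero.

**(F2) Gaussian correlation inequality** [18]. For a centered Gaussian measure, closed symmetric convex sets satisfy $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$.

**(F3) Ergodicity** [19]. A stationary Gaussian process whose covariances tend to zero is mixing. Time averages of its integrable functionals therefore converge almost surely to their expectations.

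## III. The Problem Statement

*Definition 2:* A *polygonal region* is a bounded open set $D\subset\mathbb R^2$ whose boundary consists of finitely many disjoint simple closed polygons, with $D$ on exactly one side of each edge. Vertices have angles different from $\pi$. A *deployment* is a probability density $\rho=e^{p}1_D$, where $p$ is a real polynomial.

The positions $x^{(1)},x^{(2)},\dots$ are i.i.d. with density $\rho$ and independent of $f$. We observe only
$$\bar y^{(i)}=f(x^{(i)})+w^{(i)},\qquad w^{(i)}\sim\mathcal N(0,\sigma_w^2),\tag{2}$$
where the noises are independent of each other and of everything else, and $\sigma_w$ is known. Given $f$, the law of a reading is the convolution of the histogram $\mu=f_*\rho$ with a Gaussian. It determines $\mu$, because the Gaussian characteristic function has no zeros. The problem is to recover $(f,\rho)$ from $\mu$.

We next describe the typical sample paths. An *edge line* $L\subset\mathbb C^2$ is the complexification of a real line containing an edge of $D$. *Adapted coordinates* are real Cartesian coordinates $(s,u)$ in which $L=\{u=0\}$. In them we write
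$$f=\sum_{k\ge0}f_k(s)u^k,\qquad p=\sum_{k\ge0}p_k(s)u^k,\qquad F_L=f_0 .$$
A *tangency* is a pair $(L,c)$ with $c\in\mathbb C$ and $F_L'(c)=0$. A *critical point* is a zero of $\nabla f$ in $\mathbb C^2$.

*Definition 3:* An entire function $f$, real on $\mathbb R^2$, is *regular for $D$* if the following hold for every edge line $L$.

- **A.1** The critical points are nondegenerate and do not lie on $L$. The zeros of $F_L'$ are simple.
- **A.2** The values of $f$ at all critical points, tangencies, and vertices are pairwise distinct. No rigid motion other than the identity preserves $f$.
- **A.3** Paths in $\mathbb C^2$ that start in a given compact set and obey a given bound on $\int|\nabla f|\,|dz|$ stay in one compact set. The same holds for paths in $L$, with $\int|F_L'|\,|ds|$.
- **A.4** For every $k$, the average of $\log^+|f_k/F_L'|$ over the disc $|s|\le r$ is $O(\log r)$ as $r\to\infty$.
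- **A.5** For $\phi,\psi\in\{F_L',f_0,f_1,\dots\}$, the average $T^{-1}\int_0^T\phi\psi\,ds$ converges as $T\to\pm\infty$. Its limit $\langle\phi\psi\rangle$ is the corresponding expectation under Assumption 1.
- **A.6** On the real line, $f_1(s)=O(1+|s|)$. The real zeros $c$ of $F_L'$ with $|f_1(c)|\ge1$ are unbounded above and below.

These conditions do not depend on the choice of adapted coordinates. By isotropy, the limits in A.5 are the same for every line, and
$$\langle F_L'f_1\rangle=0,\qquad \langle F_L'^2\rangle=\langle f_1^2\rangle>0.\tag{3}$$

*Proposition 4:* Under Assumption 1, for each polygonal region $D$, the field is almost surely regular for $D$.

The proof is in the Appendix. Sections IV and V are deterministic and assume regularity throughout.

## IV. Analytic Continuation of the Histogram

### A. Periods

Let $\Omega=\pm e^p\,dz_1\wedge dz_2$, with either sign fixed. Near a noncritical point there is a holomorphic function $\Theta$ such that
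$$df\wedge d\Theta=\Omega .$$
To find one, take $f$ as a coordinate and integrate in the other. We call $\Theta$ a *primitive*. The pair $(f,\Theta)$ is a local coordinate system, and two primitives differ locally by a holomorphic function of $f$. Hence $d\Theta$ defines a form $\omega$ on each level curve, away from critical points. On real level curves, $|\omega|=e^p\,d\ell/|\nabla f|$.

A *section* of an edge line $L$ is a holomorphic germ $a(y)\in L$ with $f(a(y))=y$. Let $a$ and $b$ be sections at $y_0$, possibly of different lines. Let $\gamma$ be a continuous path in $\{f=y_0\}$ from $a(y_0)$ to $b(y_0)$ that avoids critical points. Cut $\gamma$ into pieces carrying primitives $\Theta_1,\dots,\Theta_m$, and write $\Theta_j-\Theta_{j+1}=H_j(f)$ near the $j$th junction. The germ
$$P(y)=\Theta_m(b(y))-\Theta_1(a(y))+\sum_{j<m}H_j(y)\tag{4}$$
is a *period from $a$ to $b$*. It is the integral of $\omega$ along a nearby path in $\{f=y\}$, so it does not depend on the subdivision or the primitives.

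The two edge lines at a vertex $v$ have sections $a,b$ through $v$, by A.2. The constant path at $v$ gives the *vertex period*
$$P_v(y)=\Theta(b(y))-\Theta(a(y)).$$

### B. Vertex periods are observable

By the coarea formula, the histogram has the density
$$h(y)=\int_{D\cap\{f=y\}}\frac{e^p}{|\nabla f|}\,d\ell .$$

*Lemma 5:* The values of $f$ at the vertices are exactly the points near which $h$ is Lipschitz but not $C^1$. At $y_0=f(v)$, the restrictions of $h$ to the two sides of $y_0$ extend to analytic germs $h_+$ and $h_-$, and $h_+-h_-=\pm P_v$.

*Proof:* Call a point of $\bar D$ special if it is a vertex, a critical point, or a tangency on an edge. There are finitely many special points, and their values are distinct. Away from them, level curves are smooth and meet the edges transversally. By (4), such parts of a level curve contribute analytically to $h$.

An interior extremum produces a nonzero jump of $h$, and a saddle makes $h$ unbounded. At a tangency, the edge has the form $y-y_0=\kappa\Theta^2+O(\Theta^3)$ with $\kappa\ne0$, which produces a nonzero one-sided square-root term. In none of these cases is $h$ Lipschitz.

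Near a vertex, use real coordinates $(f,\Theta)$, in which $e^pdx$ is Lebesgue measure. The two edge lines become analytic graphs $\Theta=\theta_1(y)$ and $\Theta=\theta_2(y)$ that cross transversally at $y_0$. A small coordinate box contributes to $h(y)$ the length of its slice of $D$.

If both edges leave $v$ toward the same side of $y_0$, this length is constant on the other side and differs from that constant by $\pm(\theta_2-\theta_1)$ on the side of the edges. Otherwise the slice has one fixed endpoint, and its other endpoint switches between $\theta_1$ and $\theta_2$ at $y_0$. In both cases $h_+-h_-=\pm(\theta_2-\theta_1)=\pm P_v$, which has a simple zero at $y_0$. ∎

### C. Continuation to complex levels

Fix a countable set $\Sigma\subset\mathbb C$ containing the values of $f$ at all critical points and tangencies. This set may be dense. A piecewise $C^1$ path $y(t)$, $0\le t\le1$, with endpoint $y_*$ is *admissible* if $y(t)\notin\Sigma$ for $t<1$ and, for some $t_0<1$,
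$$y(t)\ne y_*\ \text{ on }[t_0,1),\qquad \int_{t_0}^1\frac{|\dot y|}{|y-y_*|^{1/2}}\,dt<\infty .\tag{5}$$

The image under $F_L$ of a polygonal path in $L$ is admissible if the path avoids $F_L^{-1}(\Sigma)$ before its endpoint. Such paths lead from any point outside $F_L^{-1}(\Sigma)$ to any other point, as close to the straight segment as desired. Indeed, there are uncountably many two-segment paths with disjoint interiors, and only countably many points to avoid.

Suppose that a section $a$ of $L$, continued along an admissible path, tends to $a_*$. If $(L,a_*)$ is not a tangency, set $\lambda_a=0$. Otherwise let $\hat a(y)$ be the second preimage of $y$ in $L$ near $a_*$, and set
$$\lambda_a(y)=\tfrac12\big[\Theta(a(y))-\Theta(\hat a(y))\big],\tag{6}$$
where $\Theta$ is a primitive at $a_*$. Since $df$ vanishes along $L$ at $a_*$, the form $d\Theta$ does not. Thus (6) is $\sqrt{y-y_*}$ times a holomorphic function that is nonzero at $y_*$.

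*Lemma 6:* A period $P$ from $a$ to $b$ continues analytically along every admissible path for $t<1$. It remains a period between the continued sections, and these sections converge as $t\to1$. For $t$ near $1$,
$$P(y)=A(y)+B(y)\log(y-y_*)+\lambda_b(y)-\lambda_a(y),\tag{7}$$
with $A$ and $B$ holomorphic at $y_*$. The term $\lambda_b-\lambda_a$ is uniquely determined by $P$.

*Proof:* Along a lift of the path to $L$, the integral $\int|F_L'||ds|$ is at most the length of the path. By A.3 the lift stays in a compact set. It meets no tangency before time $1$, so it exists on $[0,1)$. Its limit set at time $1$ is a connected subset of the discrete set $F_L^{-1}(y_*)$, hence a point.

To move the path of integration, let $\Phi_{t',t}$ be the flow from time $t'$ to time $t$ of
$$\dot z=\dot y\,\overline{\nabla f(z)}\,/\,|\nabla f(z)|^2 .$$
It carries $\{f=y(t')\}$ to $\{f=y(t)\}$, and $|\nabla f||\dot z|=|\dot y|$. By A.3, all trajectories starting on $\gamma$ or on the two lifts stay in one compact set $K$. They exist for $t<1$, because those levels contain no critical points.

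Define $\gamma_t$ by concatenating three paths:

1. $t'\mapsto\Phi_{t',t}(a(y(t')))$, with $t'$ decreasing from $t$ to $0$;
2. $\Phi_{0,t}\circ\gamma$;
3. $t'\mapsto\Phi_{t',t}(b(y(t')))$, with $t'$ increasing from $0$ to $t$.

This is a continuous family of paths in $\{f=y(t)\}$ joining the continued sections. Locally in $t$, a single formula (4) represents all their periods. This gives the analytic continuation.

Since the critical points in $K$ are nondegenerate, $|\nabla f|\ge c_0|f-y_*|^{1/2}$ on the part of $K$ where $f$ is close to $y_*$. By (5), the distance traveled after time $t$ tends to zero uniformly as $t\to1$. Hence $\gamma_t$ converges uniformly to a path $\gamma_1$ in $\{f=y_*\}$. Its endpoints are noncritical by A.1, but it may pass through critical points.

At such a point, choose Morse coordinates with $f=y_*+\zeta_1\zeta_2$, and expand $\Omega=\sum e_{ij}\zeta_1^i\zeta_2^j\,d\zeta_1\wedge d\zeta_2$. Direct differentiation shows that
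$$\Theta=\sum_{i\ne j}\frac{e_{ij}}{j-i}\zeta_1^i\zeta_2^j+\Big(\sum_ie_{ii}(f-y_*)^i\Big)\log\zeta_2\tag{8}$$
is a multivalued primitive.

Subdivide $\gamma_1$ into pieces that lie in primitive charts or Morse charts, using one Morse chart for each critical point. After merging adjacent pieces in the same Morse chart, all junctions are noncritical. The same subdivision works for $\gamma_t$ with $t$ near $1$.

At a junction in a Morse chart, either $\zeta_2\neq0$ and $\log\zeta_2$ is holomorphic, or $\zeta_1\ne0$ and $\log\zeta_2=\log(f-y_*)-\log\zeta_1$. The multiples of $2\pi i$ relating the branches are constant in $t$, by continuity. So each junction term in (4) is a holomorphic function plus a holomorphic multiple of $\log(y-y_*)$.

The endpoint term $\Theta_1(a(y))$ is holomorphic in $\sqrt{y-y_*}$, with odd part $\lambda_a$. The same holds at $b$. This proves (7).

For uniqueness, suppose that an expression of the form (7) vanishes. Continuing it twice around $y_*$ shows that its logarithmic term vanishes. Continuing it once then shows that its square-root term vanishes. ∎

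## V. Identification from the Histogram

*Theorem 7:* Let $S$ satisfy Assumption 1. Let $\rho=e^p1_D$ and $\tilde\rho=e^{\tilde p}1_{\tilde D}$ be deployments, and let $f$ and $g$ be regular for $D$ and $\tilde D$, respectively.

(a) If $f_*\rho$ and $g_*\tilde\rho$ agree on a neighborhood of $f(v)$ for one vertex $v$ of $D$, then there is a rigid motion $R$ with $g\circ R=f$ and $\tilde p\circ R=p$ on $\mathbb R^2$.

(b) If $f_*\rho=g_*\tilde\rho$, then in addition $R(D)=\tilde D$.

*Proof:* A tilde marks objects belonging to $g$. Let $\Sigma$ consist of the values at the critical points and tangencies of both fields.

By Lemma 5, $f(v)=g(\tilde v)$ for a vertex $\tilde v$ of $\tilde D$, and this value is not in $\Sigma$ by A.2. Choose the sign of $\tilde\Omega$ so that $P_v=\tilde P_{\tilde v}$. These periods run from $a$ to $b$ and from $\tilde a$ to $\tilde b$. Let $L$ be the line of $a$, which may be either edge line at $v$, and put $F=F_L$.

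*Step 1: Matching the branch points.* By A.6, $L$ has a tangency. Continue $a$ to it along an admissible path. Then $\lambda_a\ne0$, while $\lambda_b=0$ by A.2. Lemma 6 gives $\lambda_{\tilde b}-\lambda_{\tilde a}=-\lambda_a$, so by A.2 exactly one of $\tilde a,\tilde b$ tends to a tangency. We may assume that it is $\tilde a$, since exchanging the two sections and negating $\tilde\Omega$ preserves the period. Thus $\lambda_a=\lambda_{\tilde a}$. Let $\tilde L$ be the line of $\tilde a$, and let $G$ be the restriction of $g$ to $\tilde L$.

Stop shortly before the end of the path. Put $(a_1,a_2,a_3)=(a,\hat a,b)$, and define $(\tilde a_1,\tilde a_2,\tilde a_3)$ in the same way. The germ $-2\lambda_a$ is a period from $a_1$ to $a_2$. The continued $P_v$ is a period from $a_1$ to $a_3$. Both equal their counterparts for $g$.

Now continue the two triples along any admissible path. By Lemma 6, the vectors $(\lambda_{a_j})_{j\le3}$ and $(\lambda_{\tilde a_j})_{j\le3}$ at its end differ by a vector with three equal entries. The sections $a_1$ and $a_2$ remain distinct before the end, and each field has at most one tangency with value $y_*$. Each vector therefore has one of three forms:

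- all entries vanish;
- exactly one entry is nonzero;
- it equals $(\lambda,-\lambda,0)$ with $\lambda\ne0$.

These forms have one, two, and three distinct entries, so the two vectors have the same form. In the first two forms the repeated entry is zero, and in the third the sum is zero. Hence the vectors are equal. In particular,
$$\lambda_{a_1}=\lambda_{\tilde a_1}\quad\text{at the end of every admissible path.}\tag{9}$$

*Step 2: The field along the line.* Identify $L$ and $\tilde L$ with $\mathbb C$ through adapted coordinates. The germ $\Psi=\tilde a_1\circ F$ satisfies $G\circ\Psi=F$. We claim that it extends to an entire function.

Suppose that its Taylor series has a finite radius of convergence, and let $s_*$ be any point on the boundary circle. Join the center to $s_*$ by a path inside the disc whose image under $F$ is admissible. By (9), $F'(s_*)=0$ if and only if $\tilde a_1$ tends to a zero of $G'$.

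If neither derivative vanishes, $\Psi=G^{-1}\circ F$ extends across $s_*$. If both vanish, there are local coordinates with $F=y_*+\zeta^2$ and $G=y_*+\tilde\zeta^2$. Then $\Psi$ is given by $\tilde\zeta=\pm\zeta$ and again extends. Thus the circle of convergence contains no singular point, which is impossible.

The same argument applies to the inverse germ. So $\Psi$ is an automorphism of $\mathbb C$, and hence is affine.

The function $G$ is real on both $\mathbb R$ and the line $\Psi(\mathbb R)$. If these lines differed, Schwarz reflection would make $G$ invariant under a nontrivial rotation or translation. By A.2, that map would fix every zero of $G'$. There are infinitely many such zeros by A.6, a contradiction.

Hence $\Psi(s)=\alpha s+\alpha_0$ with real coefficients. By A.5, $\langle F'^2\rangle=\alpha^2\langle G'^2\rangle$, so $\alpha=\pm1$.

We can now choose adapted coordinates for the two fields such that
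$$\Psi(s)=s,\qquad \Omega=e^p\,ds\wedge du,\qquad\tilde\Omega=e^{\tilde p}\,ds\wedge du .$$
Let $R$ be the rigid motion identifying these coordinate systems. It maps $L$ to $\tilde L$. Continuing the identity $\Psi\circ a_1=\tilde a_1$ back to the vertex value shows that $R(v)=\tilde v$. In these coordinates $g_0=f_0=F$.

*Step 3: Equations at the tangencies.* Let $c$ be any complex zero of $F'$. By A.1, $f_1(c)\ne0$. Near $(c,0)$, solve $f(s,U)=F(s)+w$ for $U=U(s,w)$, and define
$$M(s,w)=\int_0^{U(s,w)}e^{p(s,u)}du=\sum_{k\ge1}M_k(s)w^k .$$
Series inversion gives
$$M_1=\frac{e^{p_0}}{f_1},\qquad M_k=e^{p_0}\left(\frac{p_{k-1}}{k f_1^{k}}-\frac{f_k}{f_1^{k+1}}\right)+Q_k\quad(k\ge2),\tag{10}$$
where $Q_k$ depends only on $f_1,\dots,f_{k-1}$ and $p_0,\dots,p_{k-2}$.

On a level curve, $\omega=-e^p\,ds/\partial_uf=-\partial_wM\,ds$. Apply (9) to a path ending at $c$. If $s_\pm$ are the two solutions of $F(s)=y$ near $c$, we obtain
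$$\int_{s_-}^{s_+}\partial_w(M-\tilde M)\big(s,y-F(s)\big)\,ds=0 .\tag{11}$$

Suppose that $M_j=\tilde M_j$ near $c$ for all $j<k$. Write $F=F(c)+\zeta^2$ and $y=F(c)+\epsilon^2$. The left side of (11) is then
$$k\,(M_k-\tilde M_k)(c)\,\frac{ds}{d\zeta}(0)\,\epsilon^{2k-1}\int_{-1}^1(1-t^2)^{k-1}dt+O(\epsilon^{2k}).$$
It follows that
$$M_k(c)=\tilde M_k(c).\tag{12}$$

*Step 4: The first transverse derivative.* We will use the following observation twice. Suppose that $r$ is a real polynomial and that $g_k-\delta f_k-rf_1$ vanishes at every zero of $F'$, where $\delta\in\{0,1\}$. Then
$$g_k-\delta f_k=rf_1+qF',\quad\text{with both $r$ and $q$ constant.}\tag{13}$$

To see this, note that the quotient $q$ is entire because the zeros of $F'$ are simple. By A.4 for both fields, the average of $\log^+|q|$ over a disc of radius $T$ is $O(\log T)$. Since $\log^+|q|$ is subharmonic, $q$ has polynomial growth and is a polynomial. If the larger of the degrees of $r$ and $q$ were $m\ge1$, then A.5 and (3) would give
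$$\frac1T\int_0^T(rf_1+qF')^2ds\ge c_0T^{2m}$$
for large $T$. But the left side of (13) has bounded mean square. This proves the observation.

For $k=1$, equation (12) reads
$$g_1(c)=e^{\tilde p_0(c)-p_0(c)}f_1(c).$$
If the polynomial $\tilde p_0-p_0$ tended to $+\infty$ as $s\to+\infty$, then $g_1$ would grow at least exponentially along the real zeros with $|f_1(c)|\ge1$. This contradicts A.6. Exchanging the fields excludes the limit $-\infty$. So $r=e^{\tilde p_0-p_0}$ is a positive constant.

By (13) with $\delta=0$, we have $g_1=rf_1+qF'$. Multiplying by $F'$ and averaging gives $q=0$, by (3). Comparing mean squares gives $r=1$. Hence $g_1=f_1$ and $\tilde p_0=p_0$.

*Step 5: All transverse derivatives.* Let $k\ge2$. Assume that $g_j=f_j$ for $j<k$ and $\tilde p_j=p_j$ for $j<k-1$. Put $r=(\tilde p_{k-1}-p_{k-1})/k$. By (10) and (12), $g_k-f_k-rf_1$ vanishes at every zero of $F'$. By (13),
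$$g_k-f_k=rf_1+qF'$$
with constants $r$ and $q$. The two fields have the same limits in A.5, so
$$\langle(g_k-f_k)f_1\rangle=\langle g_kg_1\rangle-\langle f_kf_1\rangle=0 .$$
Likewise $\langle(g_k-f_k)F'\rangle=0$. Now (3) gives $r=q=0$, which completes the induction. All Taylor coefficients in $u$ agree, and (a) follows.

*Step 6: The region.* Suppose that the histograms agree everywhere. Lemma 5 and A.2 match the vertices of $D$ bijectively with those of $\tilde D$. Apply the preceding steps to each vertex and each of its two edge lines. All the resulting motions coincide, because $f$ has no nontrivial rigid symmetry. Thus one motion $R$ maps every vertex, with its two edge lines, to the matching vertex with its two edge lines.

On any line, the edges are recovered by pairing consecutively the vertices that have it as an edge line. Therefore $R(\partial D)=\partial\tilde D$. Each region consists of the points enclosed by an odd number of its boundary polygons, so $R(D)=\tilde D$. ∎

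*Remark 8:* The rigid motion cannot be removed, since moving the field and the deployment together preserves the histogram. The restriction to typical paths is also necessary, since every $\rho$-preserving rearrangement of $f$ has the same histogram. The theorem says that such a rearrangement is regular only if it agrees with a rigidly moved copy of $f$.

## VI. Posterior Predictive Statistics

### A. Prediction without position reports

Let the deployment be known, and let $\Gamma$ be the group of rigid motions preserving $\rho$. This group is finite, because it permutes the vertices. Put $y_\star=f(x_\star)$ and $\bar{\mathbf y}_n=(\bar y^{(1)},\dots,\bar y^{(n)})$. The statistics below are those of [1, Eqs. (20) and (21)], with the prior of the positions in place of their conditional law given the reports.

*Theorem 9:* Under Assumption 1 and model (2) with a known deployment, for every $x_\star\in\mathbb R^2$, almost surely,
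$$\mathbb E(y_\star|\bar{\mathbf y}_n)\to m_\star:=\frac1{|\Gamma|}\sum_{R\in\Gamma}f(Rx_\star),$$
$$\operatorname{Var}(y_\star|\bar{\mathbf y}_n)\to\frac1{|\Gamma|}\sum_{R\in\Gamma}\big(f(Rx_\star)-m_\star\big)^2 .$$
If $\Gamma$ is trivial, the predictive mean is consistent and $e_n:=\mathbb E\operatorname{Var}(y_\star|\bar{\mathbf y}_n)\to0$. Moreover, for position reports $\bar{\mathbf x}_n$ generated by any mechanism,
$$\mathbb E\big(y_\star-\mathbb E(y_\star|\bar{\mathbf x}_n,\bar{\mathbf y}_n)\big)^2\le e_n .\tag{14}$$

*Proof:* We use Doob's martingale argument [20]. By the law of large numbers, the infinite sequence of readings determines their law, and hence $\mu$. By Proposition 4, the conditional law of the field given this sequence is almost surely carried by regular functions with histogram $\mu$. By Theorem 7, these lie in $\{f\circ R:R\in\Gamma\}$.

For $R\in\Gamma$, replacing $(f,x^{(i)})$ by $(f\circ R,R^{-1}x^{(i)})$ preserves the joint law and leaves the readings unchanged. The conditional law is therefore uniform on this orbit.

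Martingale convergence for $y_\star$ in $L^2$ and for $y_\star^2$ in $L^1$, both also almost sure, gives the limits and $e_n\to0$. Inequality (14) holds because further conditioning cannot increase the mean squared error. ∎

### B. Reports with an unknown error law

*Corollary 10:* Consider two systems as in Theorem 7, with the same $\sigma_w$. In each, a sensor at $x$ also sends an integrable report $\bar x$ with $\mathbb E(\bar x|x)=x$, and the reading noise is independent of $(x,\bar x)$. The two reporting laws are otherwise arbitrary. If $(\bar x,\bar y)$ has the same law in both systems, then $f=g$ and $\rho=\tilde\rho$.

*Proof:* Theorem 7 gives a rigid motion $R$. Equating $\mathbb E(\bar xe^{it\bar y})$ in the two systems yields
$$\int(Rx-x)\,e^{itf(x)}\rho(x)\,dx=0\qquad(t\in\mathbb R).$$
Thus $f_*(\ell\rho)=0$ for each component $\ell$ of $Rx-x$. Insert the weight $\ell$ in the slice computation of Lemma 5. At $f(v)$, the derivative of the weighted density jumps by $\ell(v)$ times the nonzero jump of $h'$. So $\ell(v)=0$ at every vertex, and $R$ is the identity. ∎

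## VII. Error Analysis

Although positions are not needed for consistency, their absence limits the rate.

*Theorem 11:* Consider kernel (1), a known deployment, and $\sigma_w>0$. There is a constant $C$ such that every sequence of predictors $\hat f_n$ based on $\bar{\mathbf y}_n$ satisfies
$$\mathbb P\Big(\|\hat f_n-f\|_{L^2(D)}\ge\exp\big[-C(\log n)^{2/3}\log\log n\big]\Big)\to1 .$$

*Proof:* We first compress the data. This step reflects the small entropy of Gaussian mixtures [21].

Let $\varphi_V$ be the $\mathcal N(0,V)$ density, and put $\Delta=c_0/\sqrt{\log n}$. Given $t=f(x^{(i)})$, draw $J_i\in\Delta\mathbb Z$ with weights proportional to $\varphi_{\sigma_w^2/2}(J_i-t)$, and add independent $\mathcal N(0,\sigma_w^2/2)$ noise. For small $c_0$, Poisson summation shows that the result has density $\varphi_{\sigma_w^2}(y-t)(1+O(n^{-2}))$, uniformly in $t$ and $y$. We may therefore replace the readings by these variables at a total variation cost of $O(n^{-1})$.

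The $J_i$ are conditionally i.i.d. given $f$. So the predictor becomes a function of their occupation counts and of randomness independent of $f$. With probability tending to one, all $|J_i|\le C\sqrt{\log n}$. On that event the counts take at most $\exp(C\log^2n)$ values.

Next we bound the probability that $f$ is close to a fixed function $\psi$. Place the origin at the center of a square contained in $D$. With independent standard normal variables $N_\alpha$,
$$e^{|x|^2/(2\sigma_x^2)}f(x)=\sigma\sum_\alpha\frac{N_\alpha x^\alpha}{\sigma_x^{|\alpha|}\sqrt{\alpha!}} .$$
Take the $k^2$ coefficients of this function in the orthonormal Legendre basis of the square, with indices in $\{0,\dots,k-1\}^2$. Given the other $N_\alpha$, they are an affine function of the $N_\alpha$ with these indices. The matrix is triangular, and its diagonal entries are at least $e^{-Ck\log k}$. Hence
$$\mathbb P\big(\|f-\psi\|_{L^2(D)}\le\epsilon\big)\le(C\epsilon)^{k^2}e^{Ck^3\log k}.$$

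Choose $k=\lceil(\log n)^{2/3}\rceil$ and $\epsilon=e^{-C_1k\log k}$ with $C_1$ large. The right side is then at most $e^{-k^3\log k}$. A union bound over the possible counts tends to zero, which proves the theorem. ∎

## VIII. Conclusion

For the squared exponential kernel and the other planar kernels of Assumption 1, the histogram over a polygonal deployment almost surely determines the field and the deployment up to a rigid motion. With a known deployment that has no symmetry, the exact Bayesian predictor is consistent without any localization. For the squared exponential kernel with noisy readings, polynomial accuracy does require information beyond the readings.

We have proved no upper bound on the rate and have given no practical algorithm. The argument uses straight edges and a single transverse direction, so curved boundaries and higher dimensions remain open for these kernels.

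## References

[1] M. Jadaliha, Y. Xu, J. Choi, N. S. Johnson, W. Li, Gaussian process regression for sensor networks under localization uncertainty, IEEE Transactions on Signal Processing 61 (2) (2013) 223–237.

[2] N. Cressie, J. Kornak, Spatial statistics in the presence of location error with an application to remote sensing of the environment, Statistical Science 18 (4) (2003) 436–456.

[3] D. Cervone, N. S. Pillai, Gaussian process regression with location errors, arXiv:1506.08256 (2015).

[4] J. Fan, Y. K. Truong, Nonparametric regression with errors in variables, Annals of Statistics 21 (4) (1993) 1900–1925.

[5] S. Zhou, D. Pati, T. Wang, Y. Yang, R. J. Carroll, Gaussian processes with errors in variables: theory and computation, arXiv:1910.06235 (2019).

[6] S. M. Schennach, Y. Hu, Nonparametric identification and semiparametric estimation of classical measurement error models without side information, Journal of the American Statistical Association 108 (501) (2013) 177–186.

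[7] A. Kumar, Bandlimited signal reconstruction from the distribution of unknown sampling locations, arXiv:1303.1285 (2013).

[8] A. Mallick, A. Kumar, Bandlimited field reconstruction from samples obtained at unknown random locations on a grid, in: Proceedings of IEEE ICASSP, 2016.

[9] A. Kumar, Bandlimited spatial field sampling with mobile sensors in the absence of location information, arXiv:1509.03966 (2015).

[10] G. Legarda Herranz, G. Francesca, M. Birattari, Gaussian processes for modelling spatial fields with robot swarms, arXiv:2609.17463 (2026).

[11] P. Rigollet, J. Weed, Uncoupled isotonic regression via minimum Wasserstein deconvolution, Information and Inference 8 (4) (2019) 691–717.

[12] E. Anderes, S. Chatterjee, Consistent estimates of deformed isotropic Gaussian random fields on the plane, Annals of Statistics 37 (5A) (2009) 2324–2350.

[13] L. van Hove, The occurrence of singularities in the elastic frequency distribution of a crystal, Physical Review 89 (1953) 1189–1193.

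[14] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, Singularities of Differentiable Maps, Vol. II, Birkhäuser, 1988.

[15] D. Gieseker, H. Knörrer, E. Trubowitz, The Geometry of Algebraic Fermi Curves, Academic Press, 1993.

[16] P. J. Rabier, Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds, Annals of Mathematics 146 (3) (1997) 647–691.

[17] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

[18] T. Royen, A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, Far East Journal of Theoretical Statistics 48 (2014) 139–145.

[19] I. P. Cornfeld, S. V. Fomin, Ya. G. Sinai, Ergodic Theory, Springer, 1982.

[20] J. L. Doob, Application of the theory of martingales, in: Le Calcul des Probabilités et ses Applications, CNRS, 1949, pp. 23–27.

[21] S. Ghosal, A. W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, Annals of Statistics 29 (5) (2001) 1233–1263.

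## Appendix: The Regularity Conditions Hold Almost Surely

This appendix proves Proposition 4.

### A. Conditions A.1 and A.2

Take a finite conjugation-invariant set of points $z_j\in\mathbb C^2$, and all derivatives of $f$ there up to a fixed order. These derivatives are subject to $\partial^\alpha f(\bar z)=\overline{\partial^\alpha f(z)}$. On the real vector space defined by this constraint, their Gaussian law is nondegenerate. Indeed, a nonzero linear functional has variance
$$\int\Big|\sum_jQ_j(\xi)e^{i\xi\cdot z_j}\Big|^2S(\xi)\,d\xi$$
for polynomials $Q_j$ that are not all zero. The sum is a nonzero analytic function of $\xi$, so the variance is positive.

We apply (F1) separately to real and nonreal points.

- A multiple zero of $F_L'$, or a critical point on $L$, imposes two equations on one unknown. For a nonreal point, both real counts double.
- A degenerate critical point satisfies $\nabla f(z)=0$ and $\nabla^2f(z)e=0$ for some projective direction $e$. These are four equations in three unknowns. For real $z$ we may take $e$ real, and for nonreal $z$ both counts double.
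- Each critical point or tangency imposes as many equations as it has unknowns, and a vertex contributes neither. For two distinct, nonconjugate points, equality of the real parts of their values is one more equation. For a nonreal conjugate pair, the extra equation is $\operatorname{Im}f(z)=0$.

None of these events occurs, almost surely. Two tangencies at the same point would make it a critical point on an edge line, and a tangency at a vertex has probability zero.

Finally, near any rigid motion other than the identity, we can fix four points $x_j$ such that the eight points $x_j,Rx_j$ are distinct. The four equations $f(Rx_j)=f(x_j)$ involve only three parameters. By (F1) and a countable cover, $f$ has no nontrivial symmetry.

### B. Estimates at complex points

Write $z=x+i\eta$ and $\tau=|\eta|$. Define
$$W(\tau)=\int e^{2\tau|\xi|}S(\xi)\,d\xi,\qquad N(\tau)=N_0(2+\tau)^{1/(\beta-1)},$$
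with $N_0$ large. Note that $W(\tau)\ge c_0e^{c_0\tau}$. By Assumption 1, the region $|\xi|>N(\tau)$ contributes at most a constant $C_k$ to $\int|\xi|^{2k}e^{2(\tau+1)|\xi|}S\,d\xi$. Therefore
$$\mathbb E|\partial^\alpha f(z')|^2\le C_\alpha N(\tau)^{2|\alpha|}W(\tau)\qquad\text{for }|z'-z|\le 2/N(\tau).\tag{15}$$
Put
$$H(z)=N(\tau)+\sup_{|z'-z|\le1/N(\tau)}\|\nabla^2f(z')\| .$$
The mean value inequality, (15), and Gaussian moment bounds give
$$\mathbb EH(z)^3\le(2+\tau)^CW(\tau)^{3/2}.\tag{16}$$

The vectors $\operatorname{Re}\nabla f(z)$ and $\operatorname{Im}\nabla f(z)$ are independent, because $S$ is even. Their covariances are $\int\xi\xi^T\cosh^2(\xi\cdot\eta)S\,d\xi$ and $\int\xi\xi^T\sinh^2(\xi\cdot\eta)S\,d\xi$. We claim that they are bounded below, respectively, by
$$(2+\tau)^{-C}W(\tau)\,I\qquad\text{and}\qquad\min(1,\tau^2)(2+\tau)^{-C}W(\tau)\,I.\tag{17}$$

For $\tau\le1$, this follows from isotropy, $\cosh^2t\ge1$, and $\sinh^2t\ge t^2$.

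For $\tau\ge1$, choose $r_0>0$ such that $S$ has positive mass on $r_0\le|\xi|\le N(0)$. The annulus $r_0\le|\xi|\le N(\tau)$ then carries at least a fixed fraction of $W(\tau)$. On each circle in this annulus, keep the directions within the angle $\theta=1/(\tau N(\tau))$ of $\eta$. There $\sinh^2(\xi\cdot\eta)\ge c_0e^{2\tau|\xi|}$. For each unit vector $e$, the angular integral of $(e\cdot\xi)^2$ over this arc is at least $c_0\theta^3$. Since $S$ is radial, (17) follows.

### C. Condition A.3

Let $m(r)=\min_{|z|=r}|\nabla f(z)|$. A path from $|z|=r_1$ to $|z|=r_2$ has $\int|\nabla f||dz|\ge\int_{r_1}^{r_2}m(r)dr$. It thus suffices to prove that $\int^\infty m(r)dr=\infty$ almost surely.

Let $r\ge3$ and $\epsilon\le1/2$, and suppose that $|\nabla f(z_0)|\le\epsilon$ with $|z_0|=r$. Put $\delta=c_0/N(|\operatorname{Im}z_0|)$ with $c_0$ small, and let
$$H_0=\delta^{-1}+\sup_{|z-z_0|\le\delta}\|\nabla^2f(z)\| .$$
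Within distance $\epsilon/H_0$ of $z_0$, we have $|\nabla f|\le2\epsilon$ and $H_0\le CH(z)$. The sphere has real dimension three, so its surface measure $d\varsigma$ satisfies
$$1\{m(r)\le\epsilon\}\le C\epsilon^{-3}\int_{|z|=r}H(z)^3\,1\{|\nabla f(z)|\le2\epsilon\}\,d\varsigma(z).$$

Apply (F2) to the sets $\{H(z)\le t\}$ and $\{|\nabla f(z)|\le2\epsilon\}$. It bounds the expectation of the integrand by $\mathbb EH(z)^3\cdot\mathbb P(|\nabla f(z)|\le2\epsilon)$. The map $z\mapsto\eta$ sends $d\varsigma$ to $2\pi r\,d\eta$ on $|\eta|\le r$. By (16) and (17),
$$\mathbb P(m(r)\le\epsilon)\le Cr\epsilon\int_{\mathbb R^2}\frac{(2+\tau)^CW(\tau)^{-1/2}}{(\epsilon+\min(\tau,1))^2}\,d\eta\le Cr\epsilon\log\frac1\epsilon .\tag{18}$$

Fix $\kappa\in(0,1)$, and define
$$X_T=\frac1{\log\log T}\int_3^T1\Big\{m(r)\le\frac{\kappa}{r\log r}\Big\}\frac{dr}{r\log r}.$$
By (18), $\limsup_T\mathbb EX_T\le C\kappa$. On the event $\int^\infty m<\infty$, we have $X_T\to1$. By Fatou's lemma, this event has probability at most $C\kappa$. Since $\kappa$ is arbitrary, its probability is zero.

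For an edge line, use the circle $|s|=r$ in $L$, the power one in place of three, and the components of the gradient along $L$. With $\tau=|\operatorname{Im}s|$, this gives
$$\mathbb P\Big(\min_{|s|=r}|F_L'|\le\epsilon\Big)\le C\epsilon\int_{|s|=r}\frac{(2+\tau)^CW(\tau)^{-1/2}}{\epsilon+\min(\tau,1)}\,|ds|\le C\epsilon\log\frac1\epsilon .$$
The argument then concludes in the same way.

### D. Condition A.4

By (15), (17), and the Cauchy–Schwarz inequality,
$$\mathbb E\,|f_k(s)/F_L'(s)|^{1/4}\le\Big(\mathbb E|f_k(s)|^{1/2}\;\mathbb E|\operatorname{Re}F_L'(s)|^{-1/2}\Big)^{1/2}\le(2+|s|)^{C},$$
since the powers of $W$ cancel. Here $C$ depends on $k$. Let $Y_r$ be the average in A.4. Jensen's inequality gives $\mathbb Ee^{Y_r/4}\le r^C$ for $r\ge2$, and hence
$$\mathbb P\big(Y_r>4(C+1)\log r\big)\le1/r .$$
The Borel–Cantelli lemma proves A.4 along $r=2^j$. It extends to all $r$ because the integrand is nonnegative.

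### E. Conditions A.5 and A.6

On the real line, the processes $F_L',f_0,f_1,\dots$ are jointly stationary and Gaussian. Their covariances tend to zero by the Riemann–Lebesgue lemma. So (F3) gives A.5.

The supremum of $|f_1|$ over a unit interval has a finite second moment. Stationarity and the Borel–Cantelli lemma give $f_1(s)=O(1+|s|)$.

Reflection in $L$ preserves the law of $f$, fixes $F_L$, and negates $f_1$. These two Gaussian processes are therefore independent. With positive probability $F_L'(0)F_L'(1)<0$. Given $F_L$, the value of $f_1$ at the first zero of $F_L'$ in $[0,1]$ is then a nondegenerate Gaussian variable. Thus, with positive probability, $[0,1]$ contains a zero $c$ with $|f_1(c)|\ge1$. By (F3), such zeros almost surely occur infinitely often in both directions. This proves A.6 and completes the proof of Proposition 4. ∎
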